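\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Linear-Size Sparsification of Simplicial Complexes\\ for All Abelian Coefficient Groups at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

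\begin{document}
\maketitle

\begin{abstract}
A spectral sparsifier of a graph also preserves its cuts. In higher dimensions the corresponding statement is false: a subcomplex can approximate the up Laplacian arbitrarily well and still have different homology and no coboundary expansion over $\Z/2$. Osting, Palande and Wang showed that $O(n_{i-1}\log n_{i-1}/\epsilon^2)$ reweighted $i$-simplices approximate the up Laplacian of a complex with $n_{i-1}$ simplices of dimension $i-1$. The theorem of Batson, Spielman and Srivastava lowers this to $O(r/\epsilon^2)$, where $r\le n_{i-1}$ is the rank of the Laplacian.

We prove that in every fixed dimension, $O(r/\epsilon^2)$ simplices suffice for a much stronger guarantee. One reweighted subcomplex preserves, within a factor $1\pm\epsilon$, the coboundary energy of every cochain with values in every abelian group, measured by every function of negative type. This includes the up Laplacian, the $p$-energies for $0<p\le2$, Hamming weights over all coefficient groups, and the $U(1)$ lattice gauge action. For general $i$ our bound is $O(r\log(i+1)/\epsilon^2)$, independently of the weights. We also prove a lower bound of $\Omega(r/\epsilon^2+r\log(i+1)/\epsilon)$, so the size is optimal for each fixed dimension and for each fixed small accuracy. The proof establishes existence and does not give a polynomial-time algorithm.
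\end{abstract}

\section{Introduction}

A simplicial complex records interactions among several objects at a time, and much of its structure is read from its coboundary operator. What one reads depends on the coefficients. Real coefficients give the up Laplacian, on which spectral clustering and label propagation are based. Finite coefficients give coboundary expansion, a higher-dimensional form of the Cheeger constant~\cite{LM,Gromov}. Coefficients in the circle give the action of $U(1)$ lattice gauge theory~\cite{Wilson}. When a dense complex is replaced by a sparse one, it is natural to ask how many of these quantities can be kept together. We show that all of them can be kept, and that in a fixed dimension this costs only a constant factor more than keeping the Laplacian alone.

\para{Spectral sparsification of graphs and simplicial complexes.}
Spielman and Srivastava~\cite{SS} sparsified graphs by sampling edges according to effective resistance. Osting, Palande and Wang~\cite[Theorem~3.1]{OPW} extended this method to a complex with $n_{i-1}$ simplices of dimension $i-1$. For large $n_{i-1}$ and $1/\sqrt{n_{i-1}}<\epsilon\le1$, a sample of $O(n_{i-1}\log n_{i-1}/\epsilon^2)$ simplices of dimension $i$ approximates the up Laplacian within $1\pm\epsilon$, with probability at least $1/2$. Hansen and Ghrist~\cite{HG} extended the result to cellular sheaves, and Savostianov et al.~\cite{SSGT} studied faster estimation of the sampling probabilities. The up Laplacian is a sum of rank-one matrices, so the theorem of Batson, Spielman and Srivastava~\cite{BSS} reduces the size to $O(r/\epsilon^2)$, where $r$ is its rank.

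These results concern a quadratic form on real cochains. For graphs, that form controls the other coefficient groups as well. For complexes it does not, as we show by an example in Section~\ref{sec:background}. This reflects the known gap between spectral and coboundary expansion~\cite{GW}.

\para{Sparsification beyond quadratic forms.}
Khanna, Putterman and Sudan~\cite{KPS1,KPS2} sparsified the Hamming weights of codes over finite abelian groups, and Brakensiek and Guruswami~\cite{BG} treated general set systems, in both cases with polylogarithmic losses. Reis and Rothvoss~\cite{RR26} obtained linear-size sparsifiers for the $\ell_1$ norm. Linear-size discretizations of $L_p$ norms for $0<p\le2$ are the subject of~\cite{Lp}.

The closest work to ours is that of Basu, Kothari, Meka and Tudose~\cite{BKMT}. They proved that Cayley graphs of a finite abelian group $G$ have spectral sparsifiers with $O(\log|G|/\epsilon^2)$ generators. Applied to boundaries modulo $q$, their theorem gives a subcomplex with $O(r\log q/\epsilon^2)$ simplices that serves the coefficient groups of exponent dividing $q$. This bound diverges with $q$, so it does not reach the circle, the integers, or all finite groups together. Their key observation is that a translation-invariant random function on $|G|$ points is maximal at the origin with probability at least $1/|G|$. We need a substitute on a torus, where that probability is zero. We obtain one from a Jacobian computation in which the weights cancel and only the torsion of the complex remains.

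\para{Contributions.}
We strengthen the sparsification theorem of~\cite{OPW} as follows.
\begin{itemize}
\item We show that every weighted complex has a \emph{universal} $\epsilon$-sparsifier, valid for all abelian coefficient groups and all energies of negative type, with $O((r+\log\tau)/\epsilon^2)$ simplices of dimension $i$. Here $\tau\le(i+1)^{r/2}$ is a torsion index; see Theorem~\ref{thm:main}.
\item We deduce that this sparsifier preserves integral homology below dimension $i$ and the coboundary expansion over every abelian group, and that it sparsifies all links; see Proposition~\ref{prop:cheeger}.
\item We prove that the factor $r/\epsilon^2$ is necessary, and that at fixed accuracy so is the factor $\log(i+1)$; see Theorem~\ref{thm:lower}.
\end{itemize}
For the Laplacian alone, the order $r/\epsilon^2$ of~\cite{BSS} cannot be lowered. Our gain over that result is in what is preserved at this size.

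Section~\ref{sec:background} fixes notation and defines universal sparsifiers. Section~\ref{sec:main} contains the construction and its analysis, and Section~\ref{sec:cheeger} gives the consequences for Cheeger constants. Lower bounds are proved in Section~\ref{sec:lower}, with one entropy estimate deferred to Appendix~\ref{sec:entropy}. Section~\ref{sec:discussion} lists open questions.

\section{Background}\label{sec:background}

\para{Simplicial complexes and cochains.}
Let $K$ be a finite oriented simplicial complex with positive weights $w$ on its simplices. We write $S_p(K)$ for the set of $p$-simplices, $n_p=|S_p(K)|$, and $K^{(p)}$ for the $p$-skeleton. Fix $1\le i\le\dim K$. For an abelian group $\Gamma$, a cochain $x\in C^{i-1}(K;\Gamma)$ is a homomorphism from the chain group $C_{i-1}(K;\Z)$ to $\Gamma$. Its coboundary is $\delta x(f)=x(\partial f)$ for $f\in S_i(K)$. We write $\T=\R/2\pi\Z$. Logarithms are natural.

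\para{The up Laplacian.}
Let $D_{i-1}$ be the matrix of $\delta$ on real cochains, and let $W_p$ be the diagonal matrix of weights in dimension $p$. The up Laplacian is
\[
\Lcal_K=W_{i-1}^{-1}D_{i-1}^TW_iD_{i-1}.
\]
We denote its rank by $r$, so $1\le r\le n_{i-1}$. In the inner product given by $W_{i-1}$, it is self-adjoint with quadratic form $\sum_f w(f)\,\delta x(f)^2$. The order $\preceq$ refers to this inner product.

\para{Energies of negative type.}
A function $\psi\colon\Gamma\to[0,\infty)$ is of \emph{negative type} if there is a map $\phi$ from $\Gamma$ to a real Hilbert space such that
\[
\psi(g-h)=\|\phi(g)-\phi(h)\|^2\qquad\text{for all }g,h\in\Gamma .
\]
Such a function is even and vanishes at $0$. The associated \emph{energy} of a cochain is
\[
\Ecal_K^\psi(x)=\sum_{f\in S_i(K)}w(f)\,\psi(\delta x(f)).
\]
Standard examples~\cite{BCR} are:
\begin{itemize}
\item $|t|^p$ for $0<p\le2$, $\log(1+t^2)$ and $1-e^{-t^2}$, on $\R$;
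\item the Hamming weight $\mathbf 1[g\ne0]$, on any $\Gamma$;
\item the distance to $0$ on $\T$, and hence the Lee weight on $\Z/q$;
\item $1-\cos t$ on $\T$, which for $i=2$ gives the $U(1)$ gauge action.
\end{itemize}

\para{Universal sparsifiers.}
Let $K^{(i-1)}\subseteq J\subseteq K^{(i)}$, where $J$ has new positive weights $w_J$ on its $i$-simplices and the weights of $K$ in lower dimensions. Let $0<\epsilon<1$. We call $J$ a \emph{universal $\epsilon$-sparsifier} of $K$ in dimension $i$ if
\begin{equation}\label{eq:universal}
(1-\epsilon)\,\Ecal_K^\psi(x)\le\Ecal_J^\psi(x)\le(1+\epsilon)\,\Ecal_K^\psi(x)
\end{equation}
for every abelian group $\Gamma$, every $\psi$ of negative type on $\Gamma$, and every $x\in C^{i-1}(K;\Gamma)$. The single case $\Gamma=\R$, $\psi(t)=t^2$ is the spectral guarantee of~\cite{OPW},
\begin{equation}\label{eq:spectral}
(1-\epsilon)\Lcal_K\preceq\Lcal_J\preceq(1+\epsilon)\Lcal_K .
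\end{equation}

For $i=1$ the two notions coincide: apply \eqref{eq:spectral} to each coordinate of the map $v\mapsto\phi(x(v))$ on vertices. For $i=2$ they differ. Let $J$ be the six-vertex projective plane with unit weights. Its graph is complete and $H_1(J;\Z)=\Z/2$, so some missing triangle $f$ has a boundary that generates this group. Form $K$ by adding $f$ with a small weight $\eta$. Since $H_1(J;\R)=0$, the chain $\partial f$ is a real combination of boundaries in $J$, and \eqref{eq:spectral} holds with $\epsilon=O(\eta)$. However, a cocycle representing the nonzero class of $H^1(J;\Z/2)$ has Hamming energy $0$ in $J$ and $\eta$ in $K$.

\para{Analytic tools.}
Let $\gamma_m$ be the standard Gaussian measure on $\R^m$. Besides Brouwer's fixed point theorem, we use three classical facts.
\begin{enumerate}
\item[(F1)] For $t>0$ the kernel $e^{-t\|u-v\|^2}$ on a Hilbert space is positive definite (Schoenberg). A real positive definite function on $\Z^r$ with value $1$ at $0$ has the form $a\mapsto\int\cos\ip\theta a\,d\mu(\theta)$ for a probability measure $\mu$ on $\T^r$ (Herglotz--Bochner). See~\cite{BCR}.
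\item[(F2)] Marginals of log-concave functions are log-concave~\cite{Prekopa}.
\item[(F3)] If $\Psi$ is a smooth map between Euclidean spaces of equal dimension, $X$ is closed and $\varphi\ge0$ is continuous, then $\int_{\Psi(X)}\varphi\le\int_X(\varphi\circ\Psi)\,|\det d\Psi|$. This follows from the area formula.
\end{enumerate}

\section{Universal sparsification of simplicial complexes}\label{sec:main}

We remove a constant fraction of the simplices in each of several rounds, following the partial coloring approach of Reis and Rothvoss~\cite{RR20,RR26}. The main new ingredient is Lemma~\ref{lem:onesided}.

\para{The torsion index.}
The boundaries $\partial f$, $f\in S_i(K)$, generate a lattice $\Lambda\subseteq\Z^{n_{i-1}}$ of rank $r$. Call $B\subseteq S_i(K)$ a \emph{spanning forest} if $|B|=r$ and the boundaries of its members are linearly independent, and let $\Lambda_B$ be the lattice they generate. The \emph{torsion index} of $K$ is
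\[
\tau=\max_B\,[\Lambda:\Lambda_B],
\]
where $B$ ranges over spanning forests. The finite group $\Lambda/\Lambda_B$ is the kernel of the map $H_{i-1}(K^{(i-1)}\cup B;\Z)\to H_{i-1}(K;\Z)$. For graphs, $\tau=1$.

In general we use Hadamard's inequality, as is customary for simplicial spanning trees~\cite{Kalai}. Each $\partial f$ has length $\sqrt{i+1}$, so $\Lambda_B$ has covolume at most $(i+1)^{r/2}$ in its span. The covolume of $\Lambda$ is at least $1$, since its square is a positive integer. Hence
\begin{equation}\label{eq:hadamard}
\tau\le(i+1)^{r/2}.
\end{equation}

Choose a basis of $\Lambda$, and let $a_f\in\Z^r$ be the coordinate vector of $\partial f$. Then $[\Lambda:\Lambda_B]=|\det(a_f)_{f\in B}|$. We call a finite family in $\Z^r$ \emph{$\tau$-bounded} if it spans $\R^r$ and any $r$ of its members have determinant at most $\tau$ in absolute value. Thus $(a_f)$ is $\tau$-bounded. For a $\tau$-bounded family $(a_j)$ and real coefficients $c=(c_j)$, put
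\[
N=r\log(2\pi)+2\log\tau,\qquad E_c(\theta)=\sum_jc_j\,(1-\cos\ip\theta{a_j})\quad(\theta\in\R^r).
\]
Products of coefficient vectors are taken entrywise.

\para{Sparsification procedure.}
Let $u\ge0$ be a weight vector with $m$ nonzero entries. A \emph{balanced update} for $u$ is a vector $z$ with entries in $\{-1,0,1\}$, supported in $\supp u$, that has at least $m/40$ entries of each sign and satisfies
\begin{equation}\label{eq:update}
|E_{uz}(\theta)|\le\sqrt{32N/m}\;E_u(\theta)\qquad\text{for all }\theta\in\R^r .
\end{equation}
Algorithm~\ref{alg} uses such a vector to delete the simplices of one sign and double the weights of those of the other sign.

\begin{algorithm}[ht]
\caption{$J=\mathbf{UniversalSparsify}(K,i,\epsilon)$}\label{alg}
\KwData{A weighted complex $K$, a dimension $1\le i\le\dim K$, and $0<\epsilon<1$.}
\KwResult{A weighted complex $J$ with $K^{(i-1)}\subseteq J\subseteq K^{(i)}$.}
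$u:=(w(f))_{f\in S_i(K)}$\;
\While{$|\supp u|>10^6N/\epsilon^2$}{
choose a balanced update $z$ for $u$, and then a uniformly random sign $\xi$\;
$u:=u+\xi\,uz$\;
}
$J:=K^{(i-1)}\cup\supp u$, with weights $w_J:=u$ on its $i$-simplices\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $K$ be a weighted simplicial complex, $1\le i\le\dim K$ and $0<\epsilon<1$. The updates required by Algorithm~\ref{alg} exist. Every outcome $J$ is a universal $\epsilon$-sparsifier of $K$ in dimension $i$, and
\[
|S_i(J)|\ \le\ C\,\frac{r\log(2\pi)+2\log\tau}{\epsilon^2}\ \le\ C\,\frac{r\log(2\pi(i+1))}{\epsilon^2},\qquad C=10^6 .
\]
In particular, \eqref{eq:spectral} holds. Moreover, $\Exp\,w_J(f)=w(f)$ for every $f\in S_i(K)$, where $w_J(f)=0$ if $f\notin J$.
\end{theorem}

We have not optimized $C$. The proof uses four lemmas.

\para{Reduction to the circle.}
The first lemma shows that one energy controls all the others.

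\begin{lemma}\label{lem:circle}
Suppose $E_c(\theta)\ge0$ for all $\theta$. Then $\sum_jc_j\psi(x(a_j))\ge0$ for every homomorphism $x\colon\Z^r\to\Gamma$ and every $\psi$ of negative type on $\Gamma$.
\end{lemma}

\begin{proof}
Let $t>0$. Since $\psi(x(a-b))=\|\phi(x(a))-\phi(x(b))\|^2$, fact (F1) gives a probability measure $\mu_t$ with $e^{-t\psi(x(a))}=\int\cos\ip\theta a\,d\mu_t(\theta)$ for all $a\in\Z^r$. Therefore
\[
\sum_jc_j\,\frac{1-e^{-t\psi(x(a_j))}}{t}=\frac1t\int E_c\,d\mu_t\ge0 .
\]
Now let $t\to0$.
\end{proof}

\para{A one-sided estimate.}
Next we bound the probability that an energy with random signed coefficients is nonnegative everywhere. Translating the maximum of a stationary random function to the origin and then keeping its even part is the idea of~\cite[Lemma~4.2]{BKMT} for finite groups. On the torus we replace their counting step by a computation of Kac--Rice type (see~\cite{AW}), which we carry out in full.

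\begin{lemma}\label{lem:onesided}
Let $a_1,\dots,a_m$ be $\tau$-bounded and let $v\in(0,\infty)^m$. The closed convex cone
\[
\Ccal_v=\{g\in\R^m:\ E_{vg}(\theta)\ge0\text{ for all }\theta\in\R^r\}
\]
satisfies $\gamma_m(\Ccal_v)\ge(2\pi)^{-r}\tau^{-2}=e^{-N}$.
\end{lemma}

\begin{proof}
Let $A$ be the $m\times r$ matrix with rows $a_j$. Put $V=\diag(v)$, $M=A^TV^2A$ and $H=\ker(A^TV)$. Since $A$ has rank $r$, the matrix $M$ is positive definite and $\dim H=m-r$. Let $R_\theta$ be the orthogonal map of $\R^m\times\R^m$ that rotates the $j$-th pair of coordinates $(g_j,h_j)$ counterclockwise by the angle $\ip\theta{a_j}$. Define
\[
\Psi\colon\R^m\times H\times\R^r\to\R^{2m},\qquad\Psi(g,h,\theta)=R_\theta(g,h).
\]

\emph{Step 1: $\Psi$ maps $\Ccal_v\times H\times[0,2\pi]^r$ onto $\R^{2m}$.}
Given $(g^0,h^0)\in\R^{2m}$, consider
\[
X(\theta)=\sum_jv_j\big(g^0_j\cos\ip\theta{a_j}+h^0_j\sin\ip\theta{a_j}\big).
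\]
The $a_j$ are integral, so $X$ is periodic and attains its global maximum at some $\theta\in[0,2\pi]^r$. Put $(g,h)=R_\theta^{-1}(g^0,h^0)$. The addition formulas give
\[
X(\theta+\omega)=\sum_jv_j\big(g_j\cos\ip\omega{a_j}+h_j\sin\ip\omega{a_j}\big).
\]
The gradient at $\omega=0$ vanishes, which says that $h\in H$. Also
\[
2E_{vg}(\omega)=2X(\theta)-X(\theta+\omega)-X(\theta-\omega)\ge0
\]
for all $\omega$, so $g\in\Ccal_v$.

\emph{Step 2: the Jacobian.}
The derivative of $\Psi$ at $(g,h,\theta)$, followed by $R_\theta^{-1}$, is
\[
(g',h',\theta')\mapsto\big(g'-\diag(h)A\theta',\ h'+\diag(g)A\theta'\big).
\]
The columns of $U=VAM^{-1/2}$ are an orthonormal basis of $H^\perp$. Split the target as $\R^m\oplus H\oplus H^\perp$. The map above is then block triangular, and its diagonal blocks are two identities and $U^T\diag(g)A$. Hence
\[
|\det d\Psi|=\frac{|P(g)|}{\sqrt{\det M}},\qquad P(g)=\det\big(A^TV\diag(g)A\big).
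\]

\emph{Step 3: integration.}
Apply (F3) to the standard Gaussian density on $\R^{2m}$, which is invariant under $R_\theta$. The integrals over $\theta$ and $h$ contribute $(2\pi)^r$ and $(2\pi)^{(m-r)/2}$. By Step~1 and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rice}
1\le\frac{(2\pi)^{r/2}}{\sqrt{\det M}}\int_{\Ccal_v}|P|\,d\gamma_m
\le(2\pi)^{r/2}\,\gamma_m(\Ccal_v)^{1/2}\left(\frac{\int P^2\,d\gamma_m}{\det M}\right)^{1/2}.
\end{equation}
By the Cauchy--Binet formula, $P(g)=\sum_{|B|=r}\det(A_B)^2\prod_{j\in B}v_jg_j$, where $A_B$ consists of the rows indexed by $B$. The monomials $\prod_{j\in B}g_j$ are orthonormal in $L^2(\gamma_m)$. Thus
\[
\int P^2\,d\gamma_m=\sum_B\det(A_B)^4\prod_{j\in B}v_j^2
\le\tau^2\sum_B\det(A_B)^2\prod_{j\in B}v_j^2=\tau^2\det M,
\]
where the last equality is Cauchy--Binet again. Substituting in \eqref{eq:rice} proves the lemma.
\end{proof}

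\para{A two-sided estimate.}
Reis and Rothvoss~\cite[Theorem~22]{RR26} showed how to pass from one-sided to two-sided volume bounds in the cube. We need a Gaussian form of their principle. Our proof combines the barycenter argument of Milman and Pajor~\cite{MP}, which they also use, with a rescaling of the weights.

\begin{lemma}\label{lem:twosided}
Let $a_1,\dots,a_m$ be $\tau$-bounded and let $u\in(0,\infty)^m$. There is a set $I$ of $\ell\ge m/2$ indices such that
\[
Q=\big\{z\in\R^I:\ |E_{uz}(\theta)|\le\sqrt{8N/m}\;E_u(\theta)\text{ for all }\theta\big\}
\]
satisfies $\gamma_\ell(Q)\ge e^{-2N}$. Here $z$ is extended by zero outside $I$.
\end{lemma}

\begin{proof}
For $v\in(0,\infty)^m$ let $b(v)=\Exp[G\mid G\in\Ccal_v]$, where $G$ has law $\gamma_m$. With $b=b(v)$, Jensen's inequality and Lemma~\ref{lem:onesided} give
\[
e^{\|b\|^2}\le\Exp\big[e^{\ip bG}\mid G\in\Ccal_v\big]\le e^{N+\|b\|^2/2},
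\]
so $\|b(v)\|^2\le2N$. The function $b$ is continuous. To see this, change variables using $\Ccal_v=\diag(v)^{-1}\Ccal_{(1,\dots,1)}$ and apply dominated convergence.

Put $\alpha=2\sqrt{N/m}$ and $\lambda_0=\alpha/\max\{\alpha,\sqrt{2N}\}$. The continuous map
\[
\lambda\mapsto\left(\frac{\alpha}{\max\{\alpha,\,b_j(\lambda u)\}}\right)_{j=1}^m
\]
sends $[\lambda_0,1]^m$ to itself, so it has a fixed point $\lambda$. From now on let $v=\lambda u$ and $b=b(v)$. Then $v_jb_j\le\alpha u_j$ for every $j$, and therefore
\begin{equation}\label{eq:bary}
E_{vb}(\theta)\le\alpha E_u(\theta)\qquad\text{for all }\theta .
\end{equation}
Let $I=\{j:b_j\le\alpha\}$. On $I$ we have $v_j=u_j$, and at most $2N/\alpha^2=m/2$ indices lie outside $I$.

For $s\in\R^m$ define
\[
F(s)=\gamma_m\{z:\ s+z\in\Ccal_v\text{ and }s-z\in\Ccal_v\}
=\gamma_m\{z:\ |E_{vz}|\le E_{vs}\text{ everywhere}\}.
\]
This function is log-concave by (F2). Let $G,G'$ be independent with law $\gamma_m$, and put $p=\gamma_m(\Ccal_v)$. The vectors $S=(G+G')/\sqrt2$ and $Z=(G-G')/\sqrt2$ are also independent with law $\gamma_m$. Since $\Ccal_v$ is a cone, the event $\{G,G'\in\Ccal_v\}$ equals $\{S+Z,S-Z\in\Ccal_v\}$. Conditioned on this event, $S$ has density $F/p^2$ with respect to $\gamma_m$, and its mean is $\sqrt2\,b$. Apply Jensen's inequality first to the concave function $\log F$ and then to the convex function $t\log t$. This gives
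\[
\log F(\sqrt2\,b)\ge\frac1{p^2}\int F\log F\,d\gamma_m\ge\log p^2\ge-2N .
\]
By \eqref{eq:bary}, the symmetric convex set
\[
Q'=\{z\in\R^m:\ |E_{vz}|\le\sqrt2\,\alpha E_u\text{ everywhere}\}
\]
therefore has measure at least $e^{-2N}$.

Finally, fix the coordinates outside $I$ and take the $\gamma_\ell$-measure of the resulting section of $Q'$. By (F2) this is an even log-concave function of the fixed coordinates, so it is largest at $0$. The section at $0$ is $Q$. Hence $\gamma_\ell(Q)\ge\gamma_m(Q')\ge e^{-2N}$.
\end{proof}

\para{Existence of balanced updates.}
The last lemma is the pigeonhole argument for partial colorings, in the Gaussian form given by Giannopoulos~\cite{Gia}.

\begin{lemma}\label{lem:update}
Let $a_1,\dots,a_m$ be $\tau$-bounded, with $m\ge40N$. Every $u\in(0,\infty)^m$ has a balanced update.
\end{lemma}

\begin{proof}
Take $I$, $\ell$ and $Q$ from Lemma~\ref{lem:twosided}. Then $\ell\ge20N\ge36$ and $\gamma_\ell(Q)\ge e^{-\ell/10}$. For $s\in\{\pm1\}^I$, the symmetry of $Q$ gives
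\[
\gamma_\ell(Q+s/2)=e^{-\ell/8}\int_Q\cosh(\ip zs/2)\,d\gamma_\ell(z)\ge e^{-\ell/8-\ell/10}.
\]
Summing over $s$, we find a point that lies in at least $2^\ell e^{-0.225\ell}\ge e^{0.46\ell}$ of these translates. Among the corresponding sign vectors, at least $e^{0.46\ell}/(\ell+1)\ge e^{0.33\ell}$ have the same coordinate sum.

By the binomial entropy bound, a Hamming ball of radius $\ell/10$ has at most $e^{0.326\ell}$ points. So two of these vectors, $s$ and $s'$, differ in more than $\ell/10$ positions. Put $z=(s-s')/2$. It has equally many entries $+1$ and $-1$, hence at least $\ell/20\ge m/40$ of each. The two translates meet, so $z\in Q-Q=2Q$. This is \eqref{eq:update}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a round that starts with weights $u$, whose support has size $m>10^6N/\epsilon^2$ and whose vectors $a_f$, $f\in\supp u$, span $\R^r$. These vectors form a $\tau$-bounded family, so Lemma~\ref{lem:update} supplies an update. For either sign, the new weights $u'$ are nonnegative, have support of size at most $39m/40$, and satisfy
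\[
(1-\eta)E_u\le E_{u'}\le(1+\eta)E_u,\qquad\eta=\sqrt{32N/m}<1 .
\]
The surviving vectors still span. Otherwise a small nonzero $\theta$ orthogonal to them would have $E_{u'}(\theta)=0<E_u(\theta)$. By induction every round can be carried out, and the procedure stops with at most $10^6N/\epsilon^2$ simplices. Together with \eqref{eq:hadamard}, this gives both size bounds.

Let $\eta_t$ be the value of $\eta$ in round $t$. Summing backwards from the last round,
\[
\sum_t\eta_t\le\frac{\sqrt{32}\,\epsilon}{1000}\sum_{s\ge0}\Big(\frac{39}{40}\Big)^{s/2}
\le\frac{80\sqrt{32}}{1000}\,\epsilon<\frac\epsilon2 .
\]
Thus $\prod_t(1-\eta_t)\ge1-\epsilon$ and $\prod_t(1+\eta_t)\le e^{\epsilon/2}\le1+\epsilon$. It follows that
\begin{equation}\label{eq:torus}
(1-\epsilon)E_w(\theta)\le E_{w_J}(\theta)\le(1+\epsilon)E_w(\theta)\qquad\text{for all }\theta .
\end{equation}
A cochain $x\in C^{i-1}(K;\Gamma)$ restricts to a homomorphism on $\Lambda\cong\Z^r$ that sends $a_f$ to $\delta x(f)$. Apply Lemma~\ref{lem:circle} with $c=w_J-(1-\epsilon)w$ and with $c=(1+\epsilon)w-w_J$. This proves \eqref{eq:universal}.

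Each round preserves the expectation of $u$, and there are at most $n_i$ rounds. Hence $\Exp\,w_J=w$.
\end{proof}

\para{Remark.}
The simplicial structure entered the size bound only through \eqref{eq:hadamard}. The proof gives \eqref{eq:torus} with $O((r+\log\tau)/\epsilon^2)$ nonzero weights for any $\tau$-bounded family in $\Z^r$. It therefore applies to finite CW complexes, and it gives spectral sparsifiers for weighted Cayley graphs of $\Z^r$.

\section{Generalized Cheeger constants under sparsification}\label{sec:cheeger}

In this section $K$ has dimension $i$.

\para{The Cheeger constant of Gundert and Szedl\'ak.}
For a partition of the vertex set $V$ into nonempty parts $A_0,\dots,A_i$, let $F$ be the set of $i$-simplices of $K$ with one vertex in each part. Let $F^*$ be the set of all $(i+1)$-element sets with one vertex in each part whose proper faces lie in $K$. The weighted form in~\cite{OPW} of the constant of~\cite{GS} is
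\[
h(K)=\min\frac{|V|}{|F^*|}\sum_{f\in F}w(f),
\]
where the minimum is over partitions with $F^*\neq\varnothing$. In~\cite{OPW}, $h(J)$ is bounded from below in terms of an eigenvalue of $\Lcal_K$.

\para{Cheeger constants with coefficients.}
Let $\psi$ be of negative type on $\Gamma$. Define
\[
\dist_\psi(x)=\inf_y\sum_{e\in S_{i-1}(K)}w(e)\,\psi(x(e)-y(e)),\qquad
h_\psi(K)=\inf_{\dist_\psi(x)>0}\frac{\Ecal_K^\psi(x)}{\dist_\psi(x)} .
\]
Here $y$ ranges over the coboundaries in $C^{i-1}(K;\Gamma)$, or over the constants if $i=1$. For the Hamming weight, $h_\psi$ is the coboundary expansion over $\Gamma$~\cite{LM,Gromov}.

\begin{proposition}\label{prop:cheeger}
Let $J$ be a universal $\epsilon$-sparsifier of $K$.
\begin{enumerate}
\item[(a)] We have $(1-\epsilon)h_\psi(K)\le h_\psi(J)\le(1+\epsilon)h_\psi(K)$ for every $\Gamma$ and $\psi$. The same bounds hold for $h$.
\item[(b)] The inclusion induces isomorphisms $H_p(J;\Z)\cong H_p(K;\Z)$ for all $p<i$.
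\item[(c)] For every simplex $\sigma$ of dimension $p\le i-2$, the link of $\sigma$ in $J$ is a universal $\epsilon$-sparsifier, in dimension $i-p-1$, of its link in $K$. Here a simplex $f$ of a link has the weight of $\sigma\cup f$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $\dist_\psi$ and the sets $F^*$ depend only on the common weighted $(i-1)$-skeleton. So the claim for $h_\psi$ follows from \eqref{eq:universal}. A partition defines a simplicial map from $K$ to the $i$-simplex. Let $x$ be the pullback of the real indicator cochain of one facet of that simplex. Then $\delta x$ is $\pm1$ on $F$ and $0$ elsewhere, so the weight of $F$ is an energy. This gives the claim for $h$, for which \eqref{eq:spectral} is already enough.

(b) Only $p=i-1$ needs proof. Let $\Lambda_J\subseteq\Lambda$ be generated by the boundaries of the $i$-simplices of $J$. Take $\Gamma=C_{i-1}(K;\Z)/\Lambda_J$, let $x$ be the quotient map, and let $\psi$ be the Hamming weight. Then $\Ecal_J^\psi(x)=0$. Hence $\Ecal_K^\psi(x)=0$, which says that $\Lambda=\Lambda_J$.

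(c) Given a cochain $y$ on the link, put $x(\sigma\cup e)=y(e)$, with the vertices of $\sigma$ listed first, and put $x=0$ on simplices that do not contain $\sigma$. Then $\delta x(\sigma\cup f)=\pm\delta y(f)$, and $\delta x$ vanishes on simplices that do not contain $\sigma$. Apply \eqref{eq:universal} to $x$.
\end{proof}

\begin{corollary}
Every weighted $i$-dimensional complex has a reweighted subcomplex with $O(r\log(i+1)/\epsilon^2)$ simplices of dimension $i$ for which \eqref{eq:spectral} and statements (a)--(c) hold simultaneously.
\end{corollary}

It is also common to weight each $(i-1)$-simplex $e$ by its degree $\sum_{f\supset e}w(f)$. The degree is the quadratic energy of the indicator of $e$, so it is preserved within $1\pm\epsilon$. With that convention, $h_\psi$ changes by a factor of at most $(1+\epsilon)/(1-\epsilon)$.

\section{Lower bounds}\label{sec:lower}

\para{The complete complex.}
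Let $K$ be the complete $i$-dimensional complex on $n$ vertices with unit weights. It is standard that $\Lcal_K$ is $n$ times an orthogonal projection of rank $r=\binom{n-1}{i}$. Taking traces gives $(i+1)n_i=nr$.

\begin{theorem}\label{thm:lower}
Let $i\ge1$ and $0<\epsilon\le1/16$, and let $n$ be sufficiently large in terms of $i$ and $\epsilon$. Every universal $\epsilon$-sparsifier $J$ of $K$ satisfies
\[
|S_i(J)|\ge\max\left\{\frac{r}{8\epsilon^2},\ \frac{r\log(i+1)}{640\,\epsilon}\right\}.
\]
\end{theorem}

At fixed accuracy, universal sparsifiers therefore need a factor $\Theta(\log(i+1))$ more simplices than spectral ones in the worst case.

For a bounded probability density $\mu$ with respect to the Haar probability measure on a torus, write $\Ent(\mu)=\int\mu\log\mu$. The next lemma bounds the entropy needed to bias the coboundary of a circle-valued cochain towards zero. It is proved in Appendix~\ref{sec:entropy}.

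\begin{lemma}\label{lem:entropy}
Let $\eta>0$, and let $n$ be sufficiently large in terms of $i$ and $\eta$. For every bounded probability density $\mu$ on $C^{i-1}(K;\T)$,
\[
\bar c(\mu):=\frac1{n_i}\sum_{f\in S_i(K)}\Exp_{\theta\sim\mu}\cos\delta\theta(f)\le\frac{5\Ent(\mu)}{n_{i-1}\log(i+1)}+\eta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $m=|S_i(J)|$ and $W=\sum_fw_J(f)$. Taking traces in \eqref{eq:spectral} gives $|W-n_i|\le\epsilon n_i$.

\emph{The first bound.}
Since $n_i/r=n/(i+1)$ is large, we may assume $m\le n_i/4$. Then $\sum_{f\in S_i(J)}(w_J(f)-1)\ge n_i/2$. By \eqref{eq:spectral}, the matrix $\Lcal_J-\Lcal_K$ has rank at most $r$ and norm at most $\epsilon n$. Two distinct $(i-1)$-simplices lie in at most one $i$-simplex, so each $f$ contributes its own $i(i+1)$ off-diagonal entries $\pm(w_J(f)-1)$ to this matrix. Bounding its Frobenius norm and using Cauchy--Schwarz, we get
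\[
\epsilon^2n^2r\ge i(i+1)\sum_{f\in S_i(J)}(w_J(f)-1)^2\ge\frac{i(i+1)n_i^2}{4m}\ge\frac{n^2r^2}{8m}.
\]

\emph{The second bound.}
For $f\in S_i(J)$ and $t\ge0$, put $p_f=w_J(f)/W$ and $\beta_f=\min\{1,tp_f\}$. Let $\mu_t$ be the probability density proportional to the Riesz product
\[
\prod_{f\in S_i(J)}\big(1+\beta_f\cos\delta\theta(f)\big).
\]
This product and all its subproducts have nonnegative Fourier coefficients and integral at least $1$.

Put $c_f=\Exp_{\mu_t}\cos\delta\theta(f)$. Let $b_1,b_2\ge0$ be the means of $\cos\delta\theta(f)$ and $\cos2\delta\theta(f)$ under the normalized product with the factor for $f$ omitted. Then
\[
c_f=\frac{b_1+\beta_f(1+b_2)/2}{1+\beta_fb_1}\ge\frac{\beta_f}2 .
\]
The sum $\sum_fp_fc_f$ is continuous in $t$, vanishes at $t=0$, and is at least $1/2$ for large $t$. Choose $t$ so that it equals $4\epsilon$.

Then $\sum_fp_f\beta_f\le8\epsilon\le1/2$. So the simplices with $\beta_f<1$ have total $p$-mass at least $1/2$, and Cauchy--Schwarz gives
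\[
8\epsilon\ge t\sum_{\beta_f<1}p_f^2\ge\frac{t}{4m}.
\]
Using $\log(1+s)\le s$ and the fact that the normalizing constant is at least $1$, we obtain
\[
\Ent(\mu_t)\le\sum_f\beta_fc_f\le t\sum_fp_fc_f=4\epsilon t\le128\,\epsilon^2m .
\]
Now average \eqref{eq:universal} over $\mu_t$, with $\psi=1-\cos$. This gives
\[
(1-\epsilon)\,n_i\,(1-\bar c(\mu_t))\le W(1-4\epsilon)\le(1-3\epsilon)\,n_i ,
\]
so $\bar c(\mu_t)\ge2\epsilon$. Lemma~\ref{lem:entropy} with $\eta=\epsilon$ yields $\epsilon\le640\,\epsilon^2m/(n_{i-1}\log(i+1))$. Since $n_{i-1}\ge r$, the second bound follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

In every fixed dimension, a complex has a subcomplex of optimal size $O(r/\epsilon^2)$ that preserves its coboundary energies over all abelian groups together. For graphs this is equivalent to spectral sparsification, and for general complexes it is strictly stronger. Three questions remain open.

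\para{Efficient construction.}
The sparsifiers of~\cite{OPW,BSS} can be computed in polynomial time. We obtain balanced updates from a fixed point theorem and the pigeonhole principle, and we do not know how to find them efficiently. A polynomial-time construction of universal sparsifiers of $2$-complexes would be of interest even with a polylogarithmic loss in size.

\para{Joint dependence on dimension and accuracy.}
When $i$ and $1/\epsilon$ both grow, the bounds in Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor of order $\min\{\log(i+1),1/\epsilon\}$. We do not know which is closer to the truth.

\para{Nonabelian coefficients.}
For $i=2$ the gauge action is defined for every compact group. Our proof uses commutativity when it turns a translation of the cochain into a rotation of each pair of coefficients. Do linear-size sparsifiers exist for a fixed nonabelian group such as $SU(2)$?

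\appendix
\section{The entropy estimate}\label{sec:entropy}

We prove Lemma~\ref{lem:entropy}. Put $k=i+1$. The idea of conditioning on a few variables to make others nearly independent is that of correlation rounding; see~\cite{RT}.

\para{One variable.}
Let $\nu$ be a bounded probability density on $\T$, and let $\rho$ be the modulus of its first Fourier coefficient. We claim that
\begin{equation}\label{eq:onevar}
\rho^k\log k\le4\Ent(\nu).
\end{equation}
After a rotation, $\rho=\Exp_\nu\cos s$. The Gibbs variational inequality gives, for $\beta\ge0$,
\[
\Ent(\nu)\ge\beta\rho-\log I_0(\beta),\qquad I_0(\beta)=\frac1{2\pi}\int_{-\pi}^\pi e^{\beta\cos s}\,ds .
\]
The series $I_0(\beta)=\sum_j(\beta^2/4)^j/(j!)^2$ shows that $I_0(\beta)\le e^{\beta^2/4}$. The bound $1-\cos s\ge2s^2/\pi^2$ on $[-\pi,\pi]$ shows that $I_0(\beta)\le e^\beta/\sqrt\beta$. Taking $\beta=2\rho$ and $\beta=k$, respectively, we obtain
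\[
\Ent(\nu)\ge\rho^2,\qquad\Ent(\nu)\ge\tfrac12\log k-k(1-\rho).
\]
If $k\le3$, the first inequality proves \eqref{eq:onevar}. If $k(1-\rho)\le\frac14\log k$, the second does. In the remaining case,
\[
\rho^{k-2}\le\rho^{k/2}\le e^{-k(1-\rho)/2}\le k^{-1/8}\le4/\log k,
\]
and the first inequality applies again.

\para{Conditioning.}
Averaging $\mu$ over permutations of the vertices preserves $\bar c(\mu)$ and does not increase $\Ent(\mu)$. So assume that $\mu$ is invariant. Then $\bar c(\mu)=\Exp\cos\delta\theta(f)$ for every $f$. We may also assume that $5\Ent(\mu)\le n_{i-1}\log k$, since otherwise the lemma is trivial.

For an $(i-1)$-simplex $e$ and a set $S$ of other $(i-1)$-simplices, let $D(e\mid S)$ be the expected value of $\Ent$ for the conditional law of $\theta(e)$ given the values of $\theta$ on $S$. This is the negative of a conditional differential entropy. It is nonnegative, it is nondecreasing in $S$, and it does not depend on orientations. By the chain rule, $\Ent(\mu)=\sum_eD(e\mid\text{simplices before }e)$ for any ordering.

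For a set $U$ of $t$ vertices disjoint from $e$, define
\[
d_t=D\big(e\mid\text{all other $(i-1)$-simplices contained in }e\cup U\big).
\]
By invariance, $d_t$ depends only on $t$. It is nondecreasing in $t$. Fix an integer $T\ge k\log k/\eta^2$, and let $n\ge T+k$ be large enough that $\binom{n-T}{i}\ge\frac45n_{i-1}$.

Take a set $U$ of $T$ vertices, and order the $(i-1)$-simplices so that those meeting $U$ come first. Each of the remaining $\binom{n-T}{i}$ simplices contributes at least $d_T$ to the chain rule. Hence
\begin{equation}\label{eq:dT}
d_T\le\frac{5\Ent(\mu)}{4n_{i-1}}\le\frac{\log k}4 .
\end{equation}
Choose $0\le t<T$ with $d_{t+1}-d_t\le d_T/T$.

\para{Near independence.}
Fix an $i$-simplex $f$ with facets $e_1,\dots,e_k$, and a set $U$ of $t$ vertices outside $f$. Let $S$ be the set of $(i-1)$-simplices contained in $f\cup U$ that meet $U$. By monotonicity,
\[
d_t\le D(e_j\mid S)\le D(e_j\mid S\cup\{e_1,\dots,e_{j-1}\})\le d_{t+1}.
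\]
Condition on the values of $\theta$ on $S$. The expected relative entropy of the joint law of $\theta(e_1),\dots,\theta(e_k)$ with respect to the product of its marginals is
\[
\sum_{j=1}^k\Big(D(e_j\mid S\cup\{e_1,\dots,e_{j-1}\})-D(e_j\mid S)\Big)\le\frac{kd_T}T .
\]
By Pinsker's and Jensen's inequalities, the expected $L^1$ distance between these two laws is at most $\sqrt{2kd_T/T}\le\eta$.

Let $\rho_j$ be the modulus of the first Fourier coefficient of the conditional law of $\theta(e_j)$. Under the product law, the mean of $\cos\delta\theta(f)$ is at most $\prod_j\rho_j\le\frac1k\sum_j\rho_j^k$. By \eqref{eq:onevar},
\[
\Exp\rho_j^k\le\frac{4D(e_j\mid S)}{\log k}\le\frac{4d_T}{\log k}.
\]
Combining these estimates with \eqref{eq:dT} gives
\[
\bar c(\mu)\le\frac{4d_T}{\log k}+\eta\le\frac{5\Ent(\mu)}{n_{i-1}\log k}+\eta ,
\]
which proves Lemma~\ref{lem:entropy}. \qed

\end{document}
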